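# Completing Bounded Tensors of Low Tensor-Element Rank: Statistical Threshold, Efficient Algorithm, and Low-Degree Barrier

Claude

*Autonomous unpublished manuscript*

***Abstract*—The element-based tensor singular value decomposition models a $d$th-order tensor by asking that, after orthogonal transforms, its slices along all $d$ cyclically adjacent pairs of modes have low rank. For side length $n$, the known recovery guarantee uses about $n^{d-1}$ entries, as many as a single pair of modes requires. We study what the other pairs contribute, for fixed order and rank and for entries bounded in both the original and transform domains. First, vanishing worst-case mean squared error is attainable exactly when the number of samples is much larger than $n^{\lfloor d/2\rfloor}$. For identity transforms and slices in general position, noiseless unique completion has threshold $\Theta(n^{\lfloor d/2\rfloor}\log n)$. Second, for known transforms and any $\delta>0$, a polynomial-time algorithm attains vanishing error from $n^{d-2+2^{-\lfloor d/3\rfloor}+\delta}$ samples, and from $n^{2+\delta}$ samples when $d=4$. Third, a lower bound for low-degree estimators, proved for identity transforms, matches these exponents for $3\le d\le6$ and comes within $1/4+o(1)$ of them as $d\to\infty$. Thus multi-mode low-rankness roughly halves the statistical exponent, while low-degree methods can lower the exponent only by a bounded amount.**

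***Index Terms*—High-order tensor, tensor completion, tensor-element rank, sample complexity, statistical-computational gap.**

## I. Introduction

Color videos, light-field images, and light-field videos are tensors of orders four, five, and six, and they are often only partly observed. The tensor singular value decomposition (t-SVD) [2] supplies a widely used prior for completing them: after a transform, the slices along one pair of modes have low rank.

Liu et al. [1] removed the dependence on a chosen pair. Their tensor-element rank constrains all the pairs $(1,2),(2,3),\dots,(d,1)$ under one common transform, and their multi-mode element-based tensor nuclear norm (METNN) averages the corresponding nuclear norms. Their simulations suggest that using all modes saves samples. Their guarantee [1, Theorem 4], however, asks for order $rn^{d-1}\log n$ entries when the slices have rank $r$, which is the cost of treating one pair alone. This leaves open the question behind the model: *how many samples does low rank in all modes save, and how much of the saving can be obtained efficiently?*

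The two parts of the question have very different answers. Define

$$
\alpha=\lfloor d/2\rfloor,\qquad
\gamma_d=\begin{cases}2,&d=4,\\ 2-2^{-\lfloor d/3\rfloor},&d\ne4,\end{cases}\qquad
\Gamma_d=\begin{cases}\gamma_d,&3\le d\le6,\\[2pt] \dfrac{d}{2\lfloor d/4\rfloor}+\dfrac{d}{4(d-3)},&d\ge7.\end{cases}\tag{1}
$$

Note that $\Gamma_d<4$ for all $d$, and $\Gamma_d\to9/4$. For fixed $d$ and $r$, this paper makes three contributions.

1) We show that $n^\alpha$ is the statistical threshold for tensors bounded in both domains. For $d\ge4$ the transforms need not be known. For identity transforms and slices in general position, we also find the exact recovery threshold $\Theta(n^\alpha\log n)$.

2) For bounded tensors and any known orthogonal transforms, we give a polynomial-time algorithm whose mean squared error vanishes with $n^{d-\gamma_d+\delta}$ samples. To our knowledge, this is the first guarantee below $n^{d-1}$ for this model in all orders. METNN minimization cannot provide one.

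3) We prove that, for identity transforms, low-degree estimators fail with $n^{d-\Gamma_d-\delta}$ samples, already at rank one. This matches the algorithm in every order tested in [1].

**TABLE I.** Exponent of $n$ in the number of samples

| Order $d$ | 3 | 4 | 5 | 6 | $d\to\infty$ |
|---|---|---|---|---|---|
| METNN ([1] and Proposition 1) | 2 | 3 | 4 | 5 | $d-1$ |
| Proposed algorithm | 3/2 | 2 | 7/2 | 17/4 | $d-2+o(1)$ |
| Low-degree lower bound | 3/2 | 2 | 7/2 | 17/4 | $d-9/4-o(1)$ |
| Statistical threshold | 1 | 2 | 2 | 3 | $\lfloor d/2\rfloor$ |

The efficient algorithm gives polynomially small error, not exact recovery. For $d\ge7$ our two computational bounds do not meet.

Section II discusses earlier work, and Section III fixes notation. Section IV states two structural theorems. Section V gives the recovery guarantees, Section VI gives the lower bounds, and Section VII concludes. The proofs of the theorems are in the supplementary material at the end.

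## II. Related Work

The closest results fall into three groups.

- **Guarantees based on t-SVD.** Exact completion from $rn^{d-1}$ entries, up to logarithms, is known for one orientation [3], [4] and for METNN [1]. These results assume incoherence in place of our entry bounds and allow growing rank. Other multi-orientation norms appear in [5], [6]. Mu et al. [7] and Oymak et al. [8] showed that sums of norms can fail to exploit simultaneous structure. Proposition 1 is an instance of this phenomenon.

- **CP and Tucker rank.** About $n^{d/2}$ entries suffice in polynomial time [9], [10], [11], while about $n\log n$ determine a generic tensor of bounded CP rank [12]. Barak and Moitra [9] related such gaps to random parity constraints. These results do not cover our model, since a tensor of tensor-element rank one can have full multilinear rank when $d\ge4$.

- **Slice-wise structure.** For positive tensors, rank-one slices express conditional independence, and the factorization (2) below is that of the Hammersley–Clifford theorem [13]. Chernikov and Towsner [14] proved approximation theorems when all slices of a given order have bounded VC-type dimension. Theorem 1 is a quantitative statement of this kind in which only adjacent pairs are constrained. One step of Theorem 2 adapts the splitting theorem of Lovitz and Petrov [15].

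We also use ideas from maximal-volume cross approximation [16], from Karger's sampling argument for matroids [17], and from the repeated Cauchy–Schwarz argument for box norms [18]. Lemma 1 resembles the concatenation theorems of [19]. Low-degree estimation was developed by Schramm and Wein [20].

## III. Notations and Preliminaries

Tensors are real functions on $[n]^d$. The order $d\ge3$ and the rank $r\ge1$ are fixed, and $n\to\infty$. Positive constants $c,K$, and those implicit in $O(\cdot)$, depend only on $d$, $r$, and $\delta$. They may change from line to line.

For a matrix or tensor, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|^2$ is the **mean** of the squared entries.

Modes are read modulo $d$, so they form a cycle. A set $I$ of modes is *independent* if it contains no adjacent pair. The largest independent sets have size $\alpha$. We write $x_I=(x_k)_{k\in I}$. A *$(k,l)$-slice* is a matrix obtained by fixing every coordinate except $x_k$ and $x_l$.

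*Definition 1 (Tensor-element rank and METNN [1]):* For orthogonal matrices $T_1,\dots,T_d$, let
$$\Phi(\mathcal X)=\mathcal X\times_1T_1^\top\cdots\times_dT_d^\top .$$
The tensor $\mathcal X$ has *tensor-element rank at most $r$* if, for every $k$, all $(k,k+1)$-slices of $\Phi(\mathcal X)$ have rank at most $r$. Its METNN is the sum of the nuclear norms of these slices, averaged over $k$.

*Definition 2 (Bounded class):* $\mathcal K_r(\Phi)$ consists of the tensors of tensor-element rank at most $r$ for which all entries of $\mathcal X$ and of $\Phi(\mathcal X)$ lie in $[-1,1]$. For identity transforms we write $\mathcal K_r$.

## IV. Structure of Low Tensor-Element Rank

For arbitrary functions $h_I$, the tensor

$$
\mathcal C(x)=\prod_{I\text{ independent}}h_I(x_I)\tag{2}
$$

has $(k,k+1)$-slices of rank at most one, because no factor involves both modes. The model therefore has at least $n^\alpha$ free parameters. The first theorem shows that, at any fixed accuracy, this is the correct order for every rank.

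*Theorem 1 (Metric entropy):* For $0<\varepsilon\le1$, a subset of $\mathcal K_r$ whose pairwise $\|\cdot\|$-distances are at least $5\varepsilon$ has at most $\exp(K\varepsilon^{-K}n^\alpha)$ elements.

The second theorem concerns the relations among the entries of (2).

*Definition 3 (Even set and circuit):* A set $S\subseteq[n]^d$ is *even* if, for every independent $I$, each value of $x_I$ is taken by an even number of points of $S$. A *circuit* is a minimal nonempty even set. Let $v(S)=\sum_k|\{x_k:x\in S\}|$ count the indices used by $S$.

*Theorem 2 (Circuit inequality):* Every circuit satisfies
$$v(S)-d\le\Gamma_d\,(|S|-1).\tag{3}$$

*Remark 1:* Every index used by an even set occurs at least twice, which gives (3) with $d/2$ in place of $\Gamma_d$. Theorem 2 shows that minimality reduces this coefficient to an absolute constant.

## V. Recovery Guarantees

### A. Completion Model

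We observe $m$ independent, identically distributed pairs $(x^{(i)},Y_i)$. The position $x^{(i)}$ is uniform on $[n]^d$, and

$$\mathbb E[Y_i\mid x^{(i)}]=\mathcal X(x^{(i)}),\qquad |Y_i|\le1.\tag{4}$$

The observations are *noiseless* if $Y_i=\mathcal X(x^{(i)})$.

### B. Statistical Threshold and Exact Recovery

*Theorem 3:*

1) There is an estimator with $\mathbb E\|\hat{\mathcal X}-\mathcal X\|^2\le K(n^\alpha/m)^c$ for all $\mathcal X\in\mathcal K_r(\Phi)$. For $d\ge4$ it does not need to know $\Phi$.

2) Every estimator has mean squared error at least $(1-n^{-\alpha})^m$ on some $\mathcal X\in\mathcal K_1$, even without noise.

Thus the worst-case error tends to zero if and only if $m/n^\alpha\to\infty$.

For exact recovery, take identity transforms and drop the entry bounds. Let $\mathcal G_r$ consist of the tensors whose $(k,k+1)$-slices all have rank $r$ and are in *general position*, meaning that no $r\times r$ minor vanishes.

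*Theorem 4:* Let $\mathcal X\in\mathcal G_r$ be observed without noise.

1) If $m\ge Kn^\alpha\log n$, then with probability at least $1-1/n$ no other member of $\mathcal G_r$ fits the observations.

2) If $m\le\frac12n^\alpha\log n$, then with probability tending to one another member fits them.

### C. Proposed Algorithm

With far fewer than $n^{d-1}$ samples, the data are too sparse to treat slices one at a time. We instead estimate their column spaces jointly.

Fix a mode $u$. Write $f=\Phi(\mathcal X)$ as $f(a,y,z)$, where $a$ is the coordinate of $u$, $y\in[n]^2$ collects the coordinates of its two neighbors, and $z$ collects the rest. The *Gram tensor*

$$g(a,b,z)=n^{-2}\sum_yf(a,y,z)f(b,y,z)\tag{5}$$

determines the mode-$u$ column spaces. It also inherits approximate low-rankness along $(a,b)$ and along the adjacent pairs within $z$. Hence $g$ can be estimated by the same method. Each round uses up three modes and halves the distance from the exponent to $d-2$.

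A *copy of $f$ at level $\sigma^2$* is a random tensor with mean $f$ and covariance at most $\sigma^2$ times the identity. A batch of $m'$ observations gives the copy

$$\Phi\Big(\frac{n^d}{m'}\sum_iY_i\,e_{x^{(i)}}\Big)\quad\text{at level }n^d/m',\tag{6}$$

where $e_x$ is the indicator of $x$. The algorithm uses a constant number of disjoint batches. A graph $G$ records the low-rank pairs of modes. Initially $G$ is the cycle and $j=1$.

> **Algorithm 1** Recursive Gram estimation ($d\ne4$)
>
> **Input:** A graph $G$, a round $j$, and independent copies of $f$.
>
> 1. If $j>\lfloor d/3\rfloor$, denoise all slices along one edge of $G$ by Lemma 3, and return.
> 2. Set $u=3j-1$, and form copies of (5) from pairs of copies of $f$.
> 3. Obtain $G'$ by deleting $u$ and its neighbors and adding a disjoint edge for $(a,b)$. Estimate $g$ recursively with $G'$ and $j+1$.
> 4. For each $z$, form the projector onto the leading eigenvectors of the symmetrized $\hat g(\cdot,\cdot,z)$, and zero its rows of large norm.
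> 5. Apply these matrices to unused copies of $f$ along mode $u$. Denoise all slices along an edge of $G-u$ by Lemma 3, and return.

The final estimate is mapped back by $\Phi^{-1}$. For $d=4$ we apply Lemma 3 directly to the unfolding with rows $(x_1,x_3)$ and columns $(x_2,x_4)$. The parameters are specified in the proof.

*Theorem 5:* Let $\delta>0$ and $m\ge n^{d-\gamma_d+\delta}$. For all orthogonal transforms and all $\mathcal X\in\mathcal K_r(\Phi)$, the proposed method satisfies
$$\mathbb E\|\hat{\mathcal X}-\mathcal X\|^2\le Kn^{-c}.$$
It uses $\Phi$ when $d\ne4$ and does not need it when $d=4$.

*Remark 2:* The error is polynomially small. By rescaling, the bounds on $\mathcal X$, $\Phi(\mathcal X)$, and $Y_i$ may therefore be any fixed power of $\log n$.

### D. Computational Complexity Analysis

Count an $N\times N$ eigendecomposition as $O(N^3)$ operations. Every tensor in the recursion has order at most $d$, and the number of copies is constant. The total cost is thus $O(m+n^{d+1})$ for $d\ne4$ and $O(m+n^6)$ for $d=4$.

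## VI. Lower Bounds

### A. METNN Minimization

*Proposition 1:* Take identity transforms, and observe the all-ones tensor $\mathcal X$ without noise. Every tensor $\hat{\mathcal X}$ of minimum METNN that fits the observations satisfies $\|\hat{\mathcal X}-\mathcal X\|\ge1-m/n^{d-1}$.

*Proof:* The indicator of the observed positions fits the data and has METNN at most $m$. The entries of an $n\times n$ matrix sum to at most $n$ times its nuclear norm. Hence the mean entry of $\hat{\mathcal X}$ is at most $m/n^{d-1}$. ∎

### B. Low-Degree Estimators

An estimator has *degree at most $D$* if each of its entries is a polynomial of degree at most $D$ in $Y_1,\dots,Y_m$. The coefficients may depend arbitrarily on all the positions.

Let all values of the functions $h_I$ in (2) be independent uniform signs. Fix $0<\rho\le1$, and set $\mathcal X=\rho\,\mathcal C\in\mathcal K_1$. Observe $Y_i=\xi_i\,\mathcal C(x^{(i)})$, where the $\xi_i$ are independent signs of mean $\rho$.

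*Theorem 6:* Let $\delta>0$, $m\le n^{d-\Gamma_d-\delta}$, and $D+1\le n^{\delta/(2d)}$. In this model, every estimator of degree at most $D$ satisfies
$$\mathbb E\|\hat{\mathcal X}-\mathcal X\|^2\ge\rho^2\big(1-O(n^{-\delta/2})\big).$$

The zero estimator has error $\rho^2$, so such estimators recover essentially nothing. Since $d-\Gamma_d>\alpha$ for every $d\ne4$, order four is the only order without a polynomial gap between this barrier and the statistical threshold.

*Remark 3:* Theorem 6 is unconditional for the stated class of estimators. For general polynomial-time algorithms it is evidence in the sense of [20], and not a proof. That evidence concerns $\rho<1$, since the noiseless sign model can be treated by Gaussian elimination over $\mathbb F_2$.

## VII. Conclusion

For bounded tensors of fixed rank, low rank along all adjacent pairs of modes reduces the statistical cost of completion to $n^{\lfloor d/2\rfloor}$. METNN minimization still needs order $n^{d-1}$ samples in the worst case. Recursive Gram estimation reaches the exponent $d-\gamma_d$, and low-degree estimators cannot improve on it for $d\le6$. We expect that (3) holds with $\gamma_d$ in place of $\Gamma_d$ in every order, which would close the remaining gap, but we have not proved this.

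## Supplementary Material

### A. Proof of Theorem 1

**Two facts about matrices.** Among $s+1$ vectors spanning dimension at most $r$, choose a basis of maximal volume. By Cramer's rule, every other vector is a combination of this basis with coefficients in $[-1,1]$. By exchangeability, a random row of a matrix of rank at most $r$ is therefore a combination of $s$ independent random rows, with coefficient $\ell_1$-norm at most $r$, except with probability $r/s$. The same holds for columns.

Next, suppose that $M(i,\cdot)=\lambda^\top M(J,\cdot)$ and $M'(\cdot,j)=M'(\cdot,J')\nu$. Expanding shows that $\Delta=M-M'$ satisfies

$$\Delta(i,j)=\lambda^\top\Delta(J,j)+\Delta(i,J')\nu-\lambda^\top\Delta(J,J')\nu.\tag{7}$$

**A tree of points.** For $k=1,\dots,d$, put
$$s_k=\lceil2dr\,b_1\cdots b_{k-1}/\varepsilon^2\rceil,\qquad b_k=s_k^2+2s_k.$$
These numbers are polynomially bounded in $1/\varepsilon$. Draw independent uniform tuples $J_k,J_k'\in[n]^{s_k}$.

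Give each $x\in[n]^d$ a tree of depth $d$ with root $x$. A node $y$ at depth $k-1$ has $b_k$ children. They are obtained by replacing $y_k$ with an entry of $J_k$, or $y_{k+1}$ with an entry of $J_k'$, or both.

Call this node *good* for $\mathcal C\in\mathcal K_r$ if, in the $(k,k+1)$-slice through $y$, its row is a combination of the rows $J_k$ and its column is a combination of the columns $J'_k$, both with $\ell_1$-norm at most $r$. Call $x$ *regular* for $\mathcal C$ if all non-leaf nodes of its tree are good.

For uniform $x$, each node at depth $k-1$ is uniform and independent of $J_k,J_k'$. So $x$ is irregular with probability at most $\sum_k b_1\cdots b_{k-1}\cdot2r/s_k\le\varepsilon^2$. Given a $5\varepsilon$-separated family, Markov's inequality yields one choice of tuples for which at least half of its members have an irregular fraction at most $2\varepsilon^2$. Fix this choice and keep those members.

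**Counting.** At a leaf, at least one coordinate of every adjacent pair has been replaced. The unreplaced modes are thus independent. Hence the set $\Lambda$ of all leaves of all trees has size at most $K\varepsilon^{-K}n^\alpha$.

Put $\eta=\varepsilon/(3r^2)^d$, and suppose that two retained members differ by at most $\eta$ on $\Lambda$. Applying (7) from the leaves upward, they differ by at most $\varepsilon$ at each point regular for both. Their squared distance is then at most $\varepsilon^2+4\cdot4\varepsilon^2<25\varepsilon^2$, so they coincide. The family therefore has at most $2\lceil2/\eta\rceil^{|\Lambda|}$ members. ∎

### B. Proof of Theorem 2

Let $F=|S|$. For $d=3,4$, the bound $v(S)\le dF/2$ suffices.

For $d\ge5$, work over a rational function field $\mathbb K$ in five variables over $\mathbb F_2$. Equip $\mathbb K^S$ with the nondegenerate form $\langle f,g\rangle=\sum_{x\in S}f(x)g(x)$. Let $A_I$ be the space of functions of $x_I$, and write $A_k=A_{\{k\}}$. Then $v(S)=\sum_k\dim A_k$, and two facts hold.

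(a) $A_k\perp A_I$ whenever $I\cup\{k\}$ is independent, because $S$ is even.

(b) Only constants are orthogonal to $A_I$ for all independent $I$. Indeed, these equations are defined over $\mathbb F_2$, where their solutions are the indicators of even subsets of $S$.

**Orders five and six.** Take distinct $t_1,\dots,t_d\in\mathbb K$. For $d=6$, require also that $\sum_kt_kt_{k+1}=0$. This is possible: let $t_1,\dots,t_5$ be the five variables, and solve for $t_6$, which is then not a polynomial. Define

$$Z_j=\Big\{(f_k)\in\bigoplus_kA_k:\ \sum_kt_k^if_k=0\text{ for }0\le i<j\Big\},\qquad M_j=\Big\{\sum_kt_k^{j-1}f_k:\ (f_k)\in Z_{j-1}\Big\}.$$

The Vandermonde matrix is invertible, so $Z_d=0$ and $v(S)=\sum_{j=1}^d\dim M_j$. In the definition of $M_j$, the power $t^{j-1}$ may be replaced by any monic polynomial of that degree. Choosing its roots gives

$$M_j\subseteq\sum_{k\notin T}A_k\qquad\text{for every set of modes }T\text{ with }|T|<j.\tag{8}$$

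Each mode has two neighbors, so (a) and (8) give $M_3\perp M_1$. Hence $\dim M_1+\dim M_3\le F$.

Next, take $(f_k),(g_k)\in Z_1$. By (a), $\langle f_k,g_l\rangle=0$ unless $l=k\pm1$. Since $\sum_lg_l=0$, the two values $\langle f_k,g_{k\pm1}\rangle$ are equal. Call them $p_k$. Since $\sum_kf_k=0$, we have $p_{k-1}=p_{k+1}$. Therefore

$$\Big\langle\sum_kt_kf_k,\sum_lt_lg_l\Big\rangle=(p_1+p_2)\sum_kt_kt_{k+1}=0,$$

where the first factor vanishes for $d=5$ and the second for $d=6$. So $M_2\perp M_2$, and $\dim M_2\le F/2$.

For $d=5$, an independent set has at most three neighbors. By (a), (b), and (8), $M_4$ and $M_5$ contain only constants. Thus $v(S)\le3F/2+2$, which implies (3).

For $d=6$, an independent set has at most four neighbors, so $M_5$ and $M_6$ contain only constants. By (8), a member of $M_4$ is a function of the odd coordinates and also a function of the even coordinates. Regard the points of $S$ as edges joining their odd and even parts. This gives a simple bipartite graph with even degrees, so each component has at least four edges. Members of $M_4$ are constant on components, so $\dim M_4\le F/4$. Thus $v(S)\le7F/4+2$, which implies (3).

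**Orders $d\ge7$.** For an edge $e=\{k,k+1\}$ of the cycle, put $L_e=A_k+A_{k+1}$ and $N_e=A_k\cap A_{k+1}$. Then

$$2\big(v(S)-d\big)=\sum_e(\dim L_e-1)+\sum_e(\dim N_e-1).\tag{9}$$

We bound the two sums separately.

*Step 1: the spaces $L_e$.* Let $q=\lfloor d/4\rfloor$. For $i\le q$, let $B_i=\{4i-3,\dots,4i\}$ and $L_i=A_{4i-2}+A_{4i-1}$. For nonempty $T\subseteq S$, define
$$\psi(T)=\sum_i(\dim L_i|_T-1)-(|T|-1).$$
Singletons have $\psi=0$. Let $T$ be maximal with $\psi(T)\le0$, and suppose that $U=S\setminus T$ is nonempty.

Let $L_i^0$ consist of the members of $L_i$ that vanish on $T$. For nonempty $U'\subseteq U$, maximality gives $\psi(T\cup U')>\psi(T)$, that is,
$$\sum_i\dim L_i^0|_{U'}>|U'|.$$
The matroid partition theorem [21] states that a set can be partitioned into parts independent in given matroids if, on each subset, the sum of the ranks is at least the size. Hence $U$ has a partition into sets $U_i$ with $L_i^0|_{U_i}=\mathbb K^{U_i}$.

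Take an independent set $I$ and a product $a=\prod_{k\in I}a_k$ with $a_k\in A_k$. Write $a=r_0r_1\cdots r_q$, where $r_i$ collects the factors with $k\in B_i$ and $r_0$ collects the rest. Choose $l_i\in L_i^0$ equal to $r_i$ on $U_i$. The function
$$r_0\prod_{i=1}^q(r_i-l_i)$$
equals $a$ on $T$ and vanishes on $U$.

Expand this product, splitting each $l_i$ into its two summands. From each block $B_i$, a term uses either the modes of $I\cap B_i$ or a single middle mode. Both neighbors of a middle mode lie in $B_i$, so every term depends on an independent set of modes and sums to zero over $S$. Hence $\sum_{x\in T}a(x)=0$. Taking indicators for the $a_k$ shows that $T$ is even, which contradicts the minimality of $S$.

Therefore $T=S$, and $\sum_i(\dim L_i-1)\le F-1$. Summing over the $d$ rotations of the cycle gives

$$\sum_e(\dim L_e-1)\le\frac dq\,(F-1).\tag{10}$$

*Step 2: the spaces $N_e$.* Let $\pi_e$ be the partition of $S$ generated by agreement in either mode of $e$. It has $\dim N_e$ classes. Let $P$ be the set of the $d-3$ edges $\{k,k+1\}$ with $1\le k\le d-3$. Define the distance between two points of $S$ as the number of $e\in P$ for which $\pi_e$ separates them.

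Let $c_j$ count the components of the graph joining points at distance at most $j$. A minimum spanning tree of $S$ has length $\sum_{j\ge0}(c_j-1)$. At least $\dim N_e-1$ of its edges join different classes of $\pi_e$. Thus

$$\sum_{e\in P}(\dim N_e-1)\le\sum_{j\ge0}(c_j-1).\tag{11}$$

Every nonempty independent set $I$ extends to an independent set $I'$ that meets all but at most $|I|-1$ edges of $P$. To see this, label the modes $0,\dots,d-1$. Between consecutive elements of $I$, add every second mode while preserving independence, which misses at most one edge per gap. From the first and last elements, add every second mode outward within $\{1,\dots,d-2\}$, which misses no further edge.

Let $U$ be a component counted by $c_j$, and let $1\le|I|\le j+1$. Each fiber of $x_{I'}$ in $S$ has even size and diameter at most $j$, so it lies inside $U$ or is disjoint from it. Hence every fiber of $x_I$ in $U$ has even size, and so does $U$ itself.

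If $c_j>1$, then $U$ is not even. Choose a minimal independent set $I$ with an odd fiber in $U$, so that $|I|\ge j+2$. The parities of the fibers form a nonzero function on $[n]^I$ that sums to zero on every axis-parallel line. Such a function has at least two nonzero sections in each direction. By induction, its support has size at least $2^{|I|}$. Thus $|U|\ge2^{j+2}$.

In all cases, $c_j-1\le(F-1)/2^{j+2}$, so (11) is at most $(F-1)/2$. Summing over rotations gives

$$\sum_e(\dim N_e-1)\le\frac{d}{2(d-3)}\,(F-1).\tag{12}$$

Substituting (10) and (12) into (9) proves (3). ∎

### C. Proof of Theorem 3

Take a maximal $5\varepsilon$-separated subset of $\mathcal K_r$. Apply $\Phi^{-1}$ to each member and clip the entries to $[-1,1]$, obtaining a set $\mathcal N$. Clipping does not increase the distance to $\mathcal X$.

If $\Phi$ is unknown, let each $T_k$ also range over an $\varepsilon$-net of the orthogonal group in operator norm. This multiplies the number of candidates by at most $(3/\varepsilon)^{dn^2}$, and $\alpha\ge2$ when $d\ge4$.

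In both cases, Theorem 1 gives $\log(2|\mathcal N|)\le K\varepsilon^{-K}n^\alpha$, and some candidate lies within $(5+d)\varepsilon$ of $\mathcal X$. Let $\hat{\mathcal X}$ minimize $m^{-1}\sum_i(\mathcal Z(x^{(i)})-Y_i)^2$ over $\mathcal Z\in\mathcal N$. The mean of this quantity is $\|\mathcal Z-\mathcal X\|^2$ plus a constant. Hoeffding's maximal inequality gives

$$\mathbb E\|\hat{\mathcal X}-\mathcal X\|^2\le(5+d)^2\varepsilon^2+K\sqrt{\varepsilon^{-K}n^\alpha/m}.$$

Part 1) is trivial for $m<n^\alpha$. Otherwise it follows by taking $\varepsilon$ to be a small power of $n^\alpha/m$.

For part 2), fix an independent set $I$ of size $\alpha$. Let $\mathcal X(x)=h(x_I)$, where the values of $h$ are independent uniform signs. A given sign is unobserved with probability $(1-n^{-\alpha})^m$, and its conditional mean squared error is then at least one. ∎

### D. Proof of Theorem 4

For $r$-element sets $J_1,\dots,J_d\subseteq[n]$, define
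$$D_J=\{x:\ \{k:x_k\notin J_k\}\text{ is independent}\}.$$
If $x\notin D_J$, then $x_k\notin J_k$ and $x_{k+1}\notin J_{k+1}$ for some $k$. In that slice, every $\mathcal Z\in\mathcal G_r$ satisfies

$$\mathcal Z(x)=\mathcal Z(x_k,J_{k+1})\,\mathcal Z(J_k,J_{k+1})^{-1}\,\mathcal Z(J_k,x_{k+1}).$$

Each entry on the right has fewer coordinates outside the sets $J_l$. By induction and clearing denominators, $\mathcal Z(x)=P_x/Q_x$. Here $P_x,Q_x$ are polynomials of degree at most $K$ in the entries on $D_J$. They depend only on $J$ and $x$, and $Q_x$ does not vanish on $\mathcal G_r$. In particular, the entries on $D_J$ determine $\mathcal Z$.

Let $\mathcal Z\in\mathcal G_r$ differ from $\mathcal X$ exactly on a nonempty set $W$. A fixed point lies in $D_J$ with probability at most $2^d(r/n)^{d-\alpha}$ when $J$ is uniform. Hence there is a $J$ with

$$1\le t:=|W\cap D_J|\le(2r)^dn^{\alpha-d}|W|.\tag{13}$$

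Fix $J$ and the set $W\cap D_J$. Then $W$ is determined by which of the $n^d$ polynomials $P_x-\mathcal X(x)Q_x$ vanish, and these have only $t$ free variables. By [22], $N$ polynomials of degree at most $K$ in $t$ variables have at most $\binom{NK+t}{t}\le(NK+1)^t$ zero patterns.

The sample misses $W$ with probability at most $\exp(-m|W|/n^d)$. By (13) and a union bound, uniqueness fails with probability at most

$$\sum_{t\ge1}n^{dr}\big(n^d(Kn^d+1)\big)^t\exp\Big(-\frac{mt}{(2r)^dn^\alpha}\Big).$$

This is at most $1/n$ when $m$ is a sufficiently large multiple of $n^\alpha\log n$.

For part 2), fix an independent set $I$ of size $\alpha$. By the coupon collector theorem, with probability tending to one some value of $x_I$ is never sampled. Double all entries with this value. In each $(k,k+1)$-slice, this scales a row, a column, the whole slice, or nothing. The result is a different member of $\mathcal G_r$ with the same observations. ∎

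### E. Proof of Theorem 5

For an $N\times N'$ matrix $M$, let $\Sigma(M)=MM^\top/(NN')$. For an orthogonal projector $P$, we have $\|M-PM\|^2=\operatorname{tr}((I-P)\Sigma(M))$.

Call $M$ *compressible* if its entries lie in $[-1,1]$ and, for every $\eta>0$, the eigenvalues of $\Sigma(M)$ that are at most $\eta$ sum to at most $B\eta^\theta$. Here $B,\theta>0$ are independent of the dimensions. This property is preserved by transposition.

Let $\mathcal M_R$ be the convex hull of the $n\times n$ matrices of rank at most $R$ with entries in $[-1,1]$. Its members have nuclear norm at most $n\sqrt R$. They are therefore compressible with $B=\sqrt R$ and $\theta=1/2$.

*Lemma 1 (Merging modes):* If all $(a,b)$-slices and all $(a,c)$-slices of an array $f(a,b,c)$ are compressible, then so is its unfolding with rows $a$ and columns $(b,c)$.

*Proof:* Let $a$ range over $[N]$, and put $w=f(\cdot,b,c)/\sqrt N$ for independent uniform $b,c$. Then $|w|\le1$. Define $\Sigma_b=\mathbb E_c\,ww^\top$, $\Sigma_c'=\mathbb E_b\,ww^\top$, and $\Sigma=\mathbb E\,ww^\top$.

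Let $P_b,P_c'$ be the spectral projectors of $\Sigma_b,\Sigma'_c$ on $(\eta,\infty)$. Let $\Pi$ be that of $\Sigma$ on $[0,\tau]$. Then
$$w^\top\Pi w\le|w-P_bw|+|w-P_c'w|+\|P_b\Pi P_c'\|_F.$$
The first two terms each have mean at most $\sqrt{B\eta^\theta}$. Since $P_b\preceq\Sigma_b/\eta$ and $P'_c\preceq\Sigma'_c/\eta$, independence gives
$$\mathbb E\|P_b\Pi P_c'\|_F^2\le\eta^{-2}\operatorname{tr}(\Sigma\Pi\Sigma\Pi)\le\tau/\eta^2.$$
Taking $\eta=\tau^{1/4}$ yields $\operatorname{tr}(\Pi\Sigma)\le2\sqrt B\,\tau^{\theta/8}+\tau^{1/4}$. This suffices, since $\operatorname{tr}\Sigma\le1$. ∎

*Lemma 2 (Projection):* Let $M$ be compressible, $\Sigma=\Sigma(M)$, and $L\ge1$. If $P$ projects onto $\ell$ leading eigenvectors of a symmetric matrix $H$, then
$$\|M-PM\|^2\le2B\ell^{-\theta}+2\ell^L\|H-\Sigma^L\|_F.$$

*Proof:* All eigenvalues of $\Sigma$ after the first $\ell$ are at most $1/\ell$. Comparing $P$ with the leading projector of $\Sigma$ gives
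$$\operatorname{tr}((I-P)\Sigma^L)\le\ell^{1-L}B\ell^{-\theta}+2\sqrt\ell\,\|H-\Sigma^L\|_F.$$
Now use $\Sigma\preceq\Sigma\,\mathbf 1[\Sigma\le1/\ell]+\ell^{L-1}\Sigma^L$. ∎

*Lemma 3 (Matrix denoising):* Let $0<\delta\le1$ and $L=\lceil1/\delta\rceil$. Let $M$ be a compressible $N\times N$ matrix, and let $\|M'-M\|\le N^{-\delta}$. From $2L+1$ independent copies of $M'$ at level $O(N^{1-\delta})$, one can compute $\hat M$, with entries in $[-1,1]$, such that $\mathbb E\|\hat M-M\|^2=O(N^{-c})$.

*Proof:* Denote the copies by $M_i$. Let $H$ be the symmetric part of $\prod_{i=1}^L(M_{2i-1}M_{2i}^\top/N^2)$.

A centered random matrix $W$ at level $\sigma^2$ satisfies, for fixed $U$ and $V$,

$$\mathbb E\|UWV\|_F^2\le\sigma^2\|U\|_F^2\|V\|_F^2.\tag{14}$$

Expand each $M_i/N$ into $M'/N$ and noise at level $O(N^{-1-\delta})$. A term with $t\ge1$ noise factors has $t+1$ deterministic factors around them. Each of these is either the identity, of squared Frobenius norm $N$, or a nonempty product of Frobenius norm $O(1)$.

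Apply (14) successively to the independent noise factors. If $t<2L$, at least one deterministic product is nonempty, and the expected squared Frobenius norm of the term is $O(N^{-t\delta})$. If $t=2L$, it is $O(N^{1-2L\delta})$. Both are $O(N^{-\delta})$. Also $\|\Sigma(M')^L-\Sigma(M)^L\|_F=O(N^{-\delta})$. Hence
$$\mathbb E\|H-\Sigma(M)^L\|_F=O(N^{-\delta/2}).$$

Take $P$ as in Lemma 2, with $\ell=\lceil N^{\delta/(4L)}\rceil$. Let $\hat M$ be $PM_{2L+1}$ clipped to $[-1,1]$. By Lemma 2 and (14), its mean squared error is
$$O\big(\ell^{-\theta}+\ell^LN^{-\delta/2}+N^{-2\delta}+\ell N^{-\delta}\big)=O(N^{-c}).\qquad∎$$

For a graph $G$ on the modes, call a tensor *$(G,R)$-flat* if its entries lie in $[-1,1]$ and its slices along each edge lie in $\mathcal M_R$. Call $\gamma$ *achievable* for $G$ if the following holds for all fixed $R$ and $\delta>0$: every such tensor can be estimated in polynomial time, with mean squared error $O(n^{-c})$, from a constant number of independent copies at level $O(n^{\gamma-\delta})$. By Lemma 3, the exponent $1$ is achievable for every graph with an edge.

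*Lemma 4 (Gram recursion):* Suppose that $u$ has exactly two neighbors and that $G-u$ has an edge. Define $G'$ as in Algorithm 1. If $\gamma'\in[1,2]$ is achievable for $G'$, then $\gamma=1+\gamma'/2$ is achievable for $G$.

*Proof:* Let $f$ be $(G,R)$-flat, and let the copies have level $\sigma^2=O(n^{\gamma-\delta})$.

*Estimating $g$.* An $(a,b)$-slice of (5) is an average of bounded rank-one matrices. A slice along any other edge of $G'$ is an average of entrywise products of two members of $\mathcal M_R$. Thus $g$ is $(G',R^2)$-flat.

Substitute independent copies $f+W_1$ and $f+W_2$ for the two factors in (5). The result has mean $g$. Test its error against a tensor $t(a,b,z)$, which gives three uncorrelated terms. The coefficient of $W_1(a,y,z)$ in the first is $n^{-2}\sum_bt(a,b,z)f(b,y,z)$. By Cauchy–Schwarz, the squares of these coefficients sum to at most $\|t\|_F^2/n$. The term linear in $W_2$ is the same. The bilinear term has a coefficient matrix of squared Frobenius norm $\|t\|_F^2/n^2$. We thus obtain a copy of $g$ at level
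$$2\sigma^2/n+\sigma^4/n^2=O(n^{\gamma'-\delta}).$$
By hypothesis, disjoint pairs of copies yield $\hat g$ with $\mathbb E\|\hat g-g\|^2=O(n^{-c_1})$.

*Projecting.* Put $\ell=\lceil n^\kappa\rceil$, where $\kappa=\min(\delta,c_1,1)/4$. Let $P_z$ project onto $\ell$ leading eigenvectors of the symmetric part of $\hat g(\cdot,\cdot,z)$. Obtain $\tilde P_z$ by zeroing each row $a$ with $P_z(a,a)>\ell^2/n$. Since $\operatorname{tr}P_z=\ell$, at most $n/\ell$ rows are zeroed.

Let $\tilde f$ result from applying $\tilde P_z$ to $f$ along mode $u$. For each $z$, the $n\times n^2$ matrix $f(\cdot,\cdot,z)$ is compressible by Lemma 1, and its matrix $\Sigma$ is $g(\cdot,\cdot,z)/n$. Lemma 2 with $L=1$ gives
$$\mathbb E\|\tilde f-f\|^2=O\big(\ell^{-\theta}+\ell n^{-c_1/2}+1/\ell\big)=O(n^{-c_2}).$$

*Denoising.* Condition on the matrices $\tilde P_z$, and apply them to unused copies of $f$. Consider a slice along an edge of $G-u$. Its entries are inner products of disjoint mode-$u$ fibers with vectors of squared length at most $\ell^2/n$. So we have independent copies of that slice of $\tilde f$ at level $\sigma^2\ell^2/n$. This level is $O(n^{1-\delta/2})$, because $\gamma\le2$.

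Put $\delta'=\min(\delta/2,c_2/3,1)$. By Markov's inequality, the expected fraction of slices on which $\tilde f$ is farther than $n^{-\delta'}$ from $f$ is $O(n^{-\delta'})$. Run the procedure of Lemma 3, with parameter $\delta'$, on every slice. Its squared error is at most $4$ on the exceptional slices and has mean $O(n^{-c})$ on the others. ∎

**Completion of the proof.** By (6), the sample supplies any constant number of independent copies at level $O(n^{\gamma_d-\delta})$.

For $d\ne4$, the tensor $\Phi(\mathcal X)$ is flat for the cycle. Use $u=3j-1$ for $j=1,\dots,\lfloor d/3\rfloor$. In each round, $u$ still has both neighbors and $G-u$ has an edge. The last graph has an edge, so the exponent $1$ is achievable for it. Applying Lemma 4 backward shows that $2-2^{-\lfloor d/3\rfloor}$ is achievable for the cycle. Finally, $\Phi^{-1}$ preserves the error.

For $d=4$, apply Lemma 1 to $\Phi(\mathcal X)$ with $x_4$ fixed. It shows that the matrix indexed by $x_2$ and $(x_1,x_3)$ is compressible. The same holds with $x_2$ and $x_4$ interchanged. A further application, with $a=(x_1,x_3)$, shows that the unfolding $(x_1,x_3\mid x_2,x_4)$ is compressible.

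The corresponding unfolding of $\mathcal X$ has the same singular values and has entries in $[-1,1]$, so it is compressible too. Apply Lemma 3 with $N=n^2$ to the copies (6) formed without $\Phi$. Their level is $O(N^{1-\delta/2})$. ∎

### F. Proof of Theorem 6

Fix $x$, and condition on the positions. For $T\subseteq[m]$, the product $\mathcal C(x)\prod_{i\in T}Y_i$ has mean zero unless every sign $h_I(\cdot)$ occurs in it an even number of times.

Suppose that $x$ is not sampled and that this mean is nonzero for some $|T|\le D$. Cancel repeated positions in pairs. What remains is an even set of size at most $D+1$ that contains $x$. An even set is a disjoint union of circuits, so $x$ lies in a circuit whose other $s\le D$ points are all sampled.

Whether $s+1$ points form a circuit depends only on the pattern of equalities among their coordinates. There are at most $(s+1)^{ds}$ patterns, and at most $m^s$ choices of observations. A pattern with $v$ indices occurs with probability at most $n^{v-d-ds}$. For a circuit, Theorem 2 bounds this by $n^{(\Gamma_d-d)s}$. Hence $x$ is sampled or lies in such a circuit with probability at most

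$$\frac m{n^d}+\sum_{s=1}^D\big(m\,n^{\Gamma_d-d}(D+1)^d\big)^s=O(n^{-\delta/2}).$$

Outside this event, every polynomial of degree at most $D$ in the signs $Y_i$ is conditionally orthogonal to $\mathcal X(x)$. Its conditional mean squared error is then at least $\mathcal X(x)^2=\rho^2$. Averaging over the positions and over $x$ completes the proof. ∎
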